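# The least number of neurons for simultaneous approximation on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_n$ be the dimension of the spherical polynomials of degree at most $n$ on $\mathbf S^d$. Lin and Cao approximated all of them, with their Laplace–Beltrami derivatives, to any accuracy by networks with about $dN_n$ neurons. For fixed $d\ge2$ we find the best count up to $O(n^{d-1})$. Under their hypotheses on the activation function, $N_n/(d+3)$ neurons suffice, and this many are necessary for the logistic, tanh and Gaussian functions. Other activations can beat the count of parameters. If a real analytic activation satisfies an autonomous algebraic differential equation of order $\rho\ge1$, then matching the derivatives $\Delta^k$, $k\le n+1$, requires $N_n/(d+\rho+2)$ neurons. Every trigonometric sum whose frequencies have rational rank $\rho$ attains this bound. We also find the exact exponent in the worst-case error of logistic and tanh networks on classes of analytic functions.

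**Keywords:** Spherical neural networks; Simultaneous approximation; Lower bounds; Algebraic differential equations

## 1. Introduction

Gravity fields and other directional data are usually modelled by spherical polynomials (SPs). An alternative is the spherical neural network (SNN)

$$G(x)=\sum_{j=1}^M a_j\phi(\langle w_j,x\rangle+b_j),\qquad x\in\mathbf S^d,\quad w_j\in\mathbf R^{d+1},\quad a_j,b_j\in\mathbf R. \tag{1.1}$$

We write $\Sigma_M(\phi)$ for the set of these functions. Once its closure contains the space $\Pi_n^d$ of SPs of degree at most $n$, every error estimate for SPs passes to SNNs. It is therefore natural to ask for the least such $M$.

Lin, Cao and Xu [11] showed that a specially built activation function competes with $\Pi_n^d$ using $O(n^{d-1})$ neurons. Lin and Cao [10] treated every $\phi$ that has bounded derivatives up to order $n+1$ and is not a polynomial of degree at most $n$. They approximated each $P\in\Pi_n^d$ together with its Laplace–Beltrami derivatives $\Delta^kP$, $k\le[n/2]$, by $(n+1)D_n^d$ neurons, where $D_n^d$ is the dimension of the spherical harmonics of degree $n$. They also pointed out that no concrete activation with the smaller count was known.

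This paper determines how far their count can be lowered when $d\ge2$. Under the same hypotheses it can be divided asymptotically by $d(d+3)$, and by no larger factor. On $\mathbf S^2$ it drops from about $2n^2$ to about $n^2/5$.

Particular activations do better, and a differential equation for the activation limits the gain. For example, on $\mathbf S^2$ and with derivatives up to $\Delta^{n+1}$, the activation $\cos t+\cos 2t$ needs asymptotically $n^2/5$ neurons, whereas $\cos t+\cos\sqrt2\,t$ needs $n^2/6$. In the second case the network has fewer parameters than the polynomials have coefficients.

The main step is to construct a small signed measure that annihilates harmonic polynomials and whose perturbations produce every small functional on them. We assemble it from regular polygons.

Section 2 collects facts on spherical harmonics. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs.

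## 2. Spherical harmonics

Throughout, $d\ge2$. We identify the space $\mathbf H_l^d$ of spherical harmonics of degree $l$ with the homogeneous harmonic polynomials of degree $l$ on $\mathbf R^{d+1}$. Then $\Pi_n^d=\bigoplus_{l\le n}\mathbf H_l^d$, and

$$\sum_{l\ge0}D_l^dz^l=\frac{1+z}{(1-z)^d},\qquad N_n:=\dim\Pi_n^d=\binom{n+d}{d}+\binom{n+d-1}{d}.$$

In particular $0\le N_n-2n^d/d!=O(n^{d-1})$, and $(n+1)D_n^d/N_n\to d$. By the Funk–Hecke formula there are $\kappa_l>0$ such that, for $H\in\mathbf H_l^d$ and $u\in\mathbf R^{d+1}$,

$$\int_{\mathbf S^d}\langle u,x\rangle^iH(x)\,d\omega(x)=\begin{cases}0,&i<l,\\ \kappa_lH(u),&i=l.\end{cases} \tag{2.1}$$

On $\mathbf R^3$ we use the radius $r$, the cosine $\tau$ of the polar angle, and the azimuth $\sigma$. Let $Q_{k,m}$ be the $m$th derivative of the Legendre polynomial of degree $k$, and put

$$Z_{k,m}=r^k(1-\tau^2)^{m/2}Q_{k,m}(\tau),\qquad \ell_{k,m}=Q_{k,m}'/Q_{k,m},\qquad 0\le m\le k.$$

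The functions $Z_{k,|m|}e^{im\sigma}$, $|m|\le k$, form a basis of the complexification of $\mathbf H_k^2$. We call $m$ the mode. For fixed $m$ the $Q_{k,m}$ are orthogonal polynomials. Hence $\ell_{k,m}$ has exactly $k-m$ poles, and the poles of $\ell_{k,m}$ and $\ell_{k+1,m}$ strictly interlace.

Write $u=(v,y)\in\mathbf R^3\times\mathbf R^{d-2}$, omitting $y$ when $d=2$.

**Lemma 1.** *The space $\mathbf H_l^d$ has a basis $H_{h,\alpha}$, where $k+|\alpha|=l$ and $h$ runs through a basis of $\mathbf H_k^2$, such that $t^{-k}H_{h,\alpha}(tv,y)\to h(v)y^\alpha$ coefficientwise as $t\to0$.*

**Proof.** Set
$$H_{h,\alpha}=\sum_{i\ge0}c_i|v|^{2i}h(v)(\nabla_y^2)^iy^\alpha,\qquad c_0=1,\quad c_i=-\frac{c_{i-1}}{2i(2i+2k+1)}.$$
Since $\nabla_v^2(|v|^{2i}h)=2i(2i+2k+1)|v|^{2i-2}h$, this polynomial is harmonic. It has the stated limit. The limits are linearly independent, so the $H_{h,\alpha}$ are too. Their numbers have generating function $(1+z)(1-z)^{-2}(1-z)^{-(d-2)}$, which is that of $D_l^d$. □

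## 3. Optimal size of SNNs

For $\phi\in C^{2K}(\mathbf R)$, let $M_n^K(\phi)$ be the least $M$ such that, for every $P\in\Pi_n^d$ and $\varepsilon>0$, some $G\in\Sigma_M(\phi)$ satisfies

$$\|\Delta^kP-\Delta^kG\|_\infty<\varepsilon,\qquad k=0,\dots,K.$$

If there is no such $M$, put $M_n^K(\phi)=\infty$. No restriction is placed on the weights. Theorem 1 of [10] bounds $M_n^{[n/2]}(\phi)$ by $(n+1)D_n^d$.

Theorem 1 below lowers this bound, and Theorem 2 shows that the new constants are optimal. Theorem 3 treats activations that satisfy differential equations. Theorem 4 gives the resulting rate for analytic targets.

**Theorem 1.** *Let $n\ge1$, $\phi\in C^n(\mathbf R)$ and $\phi^{(n)}\not\equiv0$. Let $K\le[n/2]$, or let $K$ be arbitrary if $\phi\in C^\infty(\mathbf R)$. The following hold with $C$ depending only on $d$.*

*(a) $M_n^K(\phi)\le N_n/(d+2)+Cn^{d-1}$. If $d=2$, then $M_n^K(\phi)\le(n+1)(n+9)/4$.*

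*(b) Suppose in addition that $\phi',\dots,\phi^{(n)}$ are bounded on $\mathbf R$, or that $\phi\in C^\infty(\mathbf R)$ is not of the form $Ae^{\lambda t}+q(t)$ with $A,\lambda\in\mathbf R$ and $q$ a polynomial. Then*
$$M_n^K(\phi)\le \frac{N_n}{d+3}+Cn^{d-1}.$$

Let $E^*_{M,\phi,p}(\Delta^kf)$ and $E_{n,p}(\Delta^kf)$ be the infima of $\|\Delta^kf-\Delta^kG\|_p$ over $G\in\Sigma_M(\phi)$ and $G\in\Pi_n^d$, respectively. The triangle inequality gives

$$E^*_{M,\phi,p}(\Delta^kf)\le E_{n,p}(\Delta^kf)\qquad\text{if } M\ge M_n^K(\phi),\ k\le K. \tag{3.1}$$

Thus the comparison theorem of [10] holds with the smaller count.

We call $\phi$ *definable* if it is definable in an o-minimal expansion of the real field [18]. The logistic, tanh, Gaussian, arctan, softplus and exponential functions are examples [19].

**Theorem 2.** *Assume one of the following.*

*(a) $\phi$ is continuous and definable, and $(d+3)M<N_n$.*

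*(b) $\phi(t)=Ae^{\lambda t}+q(t)$ with $q$ a polynomial, and $(d+2)M+N_{\deg q}<N_n$, where $N_{\deg q}$ is read as $0$ if $q=0$.*

*Then some $P\in\Pi_n^d$ has positive $L^1$ distance from $\Sigma_M(\phi)$. For each $1\le p\le\infty$, the ratio $E^*_{M,\phi,p}(f)/E_{n,p}(f)$ is unbounded over smooth non-polynomial $f$.*

Theorems 1 and 2 determine $M_n^K(\phi)$ up to $O(n^{d-1})$ for every definable non-polynomial $\phi\in C^\infty(\mathbf R)$. It is $N_n/(d+2)$ for an exponential plus a polynomial, and $N_n/(d+3)$ otherwise.

**Theorem 3.** *Let $\rho\ge1$ and $n\ge2$.*

*(a) Let $\phi$ be real analytic on $\mathbf R$ and satisfy $\mathcal Q(\phi,\phi',\dots,\phi^{(\rho)})=0$ for a nonzero polynomial $\mathcal Q$ with constant coefficients. Then*
$$M_n^K(\phi)\ge\frac{N_n}{d+\rho+2}\quad(K>n),\qquad\quad M_n^{[n/2]}(\phi)\ge\frac{N_{n-2}}{d+2\rho+2}.$$

*(b) Let $\phi(t)=\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda t}$ be real valued, where $\Lambda\subset\mathbf R$ is finite, all $c_\lambda\ne0$, and $\Lambda$ spans a space of dimension $\rho$ over $\mathbf Q$. Then $\phi$ satisfies the hypothesis of (a), and for every $K$,*
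$$M_n^K(\phi)\le\frac{N_n}{d+\rho+2}+C(d,\rho)\,n^{d-1}.$$

The first bound in (a) is therefore asymptotically sharp for every $\rho$. We do not know whether the second is sharp, but by (b) it loses asymptotically less than a factor of two. It shows that no fixed activation as in (a) improves the order $n^d$ in Theorem 1 of [10].

For $R>1$, consider the class of analytic functions
$$\mathcal A_R=\{f\in C(\mathbf S^d):\ \|f\|_\infty\le1,\ E_{n,\infty}(f)\le R^{-n}\text{ for all }n\ge0\}.$$

**Theorem 4.** *Let $\phi$ be the logistic function or tanh, and put $n_M=\big((d+3)\,d!\,M/2\big)^{1/d}$. There is $C=C(d,R)$ such that, for large $M$,*
$$R^{-n_M-C\sqrt{n_M}\log n_M}\le\sup_{f\in\mathcal A_R}E^*_{M,\phi,\infty}(f)\le R^{-n_M+C}.$$

We now compare these results with earlier work. Producing polynomials from small inner weights is classical; see Mhaskar [14] and Pinkus [15]. Its linear form spends one neuron per dimension, as in the flat limit of radial basis functions on the sphere [7]. Li, Mao and Xu [9] recently obtained Sobolev and geometric rates on the sphere with fixed inner weights. No linear method can reach the rate in Theorem 4. Indeed, $\mathcal A_R$ contains the ball of radius $R^{-n}$ in $\Pi_n^d$, so its Kolmogorov $M$-width is at least $R^{-n}$ whenever $N_n>M$. Free weights thus multiply the exponent by $(d+3)^{1/d}$.

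Counting parameters to bound the number of neurons from below is standard; see Trenn [17] for Taylor polynomials. The difficulty is to attain the count. A generic rank statement, such as the Alexander–Hirschowitz theorem [2], gives only an open set of real targets. The usual passage to all targets doubles the number of terms, as in the work of Blekherman and Teitler [3] on ranks and of Madden and Thrampoulidis [12] on interpolation by networks. Our construction avoids this factor of two.

The count is not always attainable: the analogue of Theorem 1(a) fails on a planar disc. If $G$ is a sum of $M$ exponentials, every matrix $(G(\xi_i+\xi_j))$ has rank at most $M$. For $x_1^kx_2^k$ and a small $(k+1)\times(k+1)$ grid, this matrix has rank $(k+1)^2$. That exceeds half the dimension of the polynomials of degree $2k$, while counting predicts one third. This is the classical catalecticant obstruction; compare [16].

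Several tools are borrowed. Lemma 3 is a real version of the cutting methods used for secant varieties [5], and Lemma 5 uses the splitting idea of [1]. Counting derivatives to constrain networks appears in [6]. Irrational frequencies are a known source of expressive power [4,21]. The proof of the lower bound in Theorem 4 follows the sign-counting method of Maiorov and Meir [13].

As in [10], the outer weights grow without bound as $\varepsilon\to0$. We have not optimized the constants $C$, and we do not treat $d=1$.

## 4. Proofs

Let $V$ be a finite-dimensional space of real $C^1$ functions on an open subset $X$ of a Euclidean space. For $\zeta=(\gamma_j,\xi_j)_{j=1}^M\in(\mathbf R\times X)^M$, define $\Phi_V(\zeta)\in V^*$ by
$$\Phi_V(\zeta)F=\sum_{j=1}^M\gamma_jF(\xi_j).$$
A zero of a $C^1$ map is *regular* if the differential there is onto. We call a regular zero of $\Phi_V$ a *regular null rule*. Regularity means that only $F=0$ satisfies
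$$F(\xi_j)=0,\qquad\gamma_j\nabla F(\xi_j)=0,\qquad j=1,\dots,M.$$
Let $\nu(V)$ be the least size $M$ of such a rule. Zero weights are allowed, so $\nu(V)\le\dim V$. Also $\nu(V')\le\nu(V)$ if $V'\subset V$.

**Lemma 2.** *Let a $C^1$ map $\Phi$ into $\mathbf R^N$ have a regular zero. There are a compact set $\mathcal K$ in its domain and $\eta>0$ such that every continuous $\Psi$ with $|\Psi-\Phi|\le\eta$ on $\mathcal K$ has a zero in $\mathcal K$. If $\Psi_t\to\Phi$ locally in $C^1$ as $t\to0$, then $\Psi_t$ has a regular zero for small $t$.*

**Proof.** The implicit function theorem gives a continuous right inverse $\iota$ of $\Phi$ on a ball $|z|\le\eta$, with $D\Phi$ onto throughout its image $\mathcal K$. The map $z\mapsto z-\Psi(\iota(z))$ sends this ball into itself, so Brouwer's theorem gives a zero of $\Psi$. The last claim follows because surjectivity of the differential on $\mathcal K$ survives small $C^1$ perturbations. □

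**Lemma 3.** *Let $T_t$, $t>0$, multiply a fixed set of coordinates by $t$ and preserve $X$. Suppose that $V_-$ and $V_+$ have bases of functions with $F\circ T_t=t^{e(F)}F$, where $e(F)<c$ in the first basis and $e(F)>c$ in the second. Then $\nu(V_-\oplus V_+)\le\nu(V_-)+\nu(V_+)$.*

**Proof.** Given $\zeta^\pm$ of sizes $\nu(V_\pm)$, form the rule consisting of all pairs $(t^{-c}\gamma_j^-,T_t\xi_j^-)$ and $(t^c\gamma_j^+,T_{1/t}\xi_j^+)$. Its value on a basis function $F$ of degree $e$ is
$$t^{e-c}\sum_j\gamma_j^-F(\xi_j^-)+t^{c-e}\sum_j\gamma_j^+F(\xi_j^+).$$
Multiply this coordinate by $t^{|e-c|}$. As $t\to0$, the resulting map of $(\zeta^-,\zeta^+)$ tends locally in $C^1$ to $(\Phi_{V_-}(\zeta^-),\Phi_{V_+}(\zeta^+))$, which has a regular zero. Apply Lemma 2. □

Now let $\rho\ge0$, and let $\Theta\subset\mathbf R^\rho$ be nonempty and open (a point if $\rho=0$). We call a sequence of nowhere vanishing functions $\psi_0,\dots,\psi_n\in C^1(\Theta)$ *admissible* if, whenever $0\le l\le n-\rho-1$, the $\rho+2$ vectors

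$$\big(1,\ i,\ \nabla\psi_i/\psi_i\big),\qquad l\le i\le l+\rho+1, \tag{4.1}$$

are linearly independent at some point $\theta^{(l)}\in\Theta$. For $\rho=0$ this is automatic.

If $n\ge\rho+1$, an admissible sequence can be prolonged indefinitely. Indeed, at $\theta^{(n-\rho-1)}$ its last $\rho+1$ vectors span a hyperplane. This hyperplane contains a vector $(1,n,*)$, so it is not the hyperplane spanned by all $(1,n+1,\lambda)$, $\lambda\in\mathbf R^\rho$. We may therefore take $\psi_{n+1}=e^{\langle\lambda,\theta\rangle}$ for a suitable $\lambda$. For the next two lemmas, fix an infinite admissible sequence and put $L=(d+\rho+2)!$.

Consider complex spaces $U$ with a basis $\psi_{l_i}(\theta)f_i(\xi)$, where the $f_i$ are linearly independent analytic functions on an open box $\Omega$. Put $p=1+\dim\Omega+\rho$. A list $\theta_1,\dots,\theta_s\in\Theta$ with $ps=\dim U$ is *good* for $U$ if, for some $\xi_1,\dots,\xi_s\in\Omega$, only the zero element of $U$ vanishes with its full gradient at all $(\xi_j,\theta_j)$. The determinant of this square system is analytic in the $\xi_j$, so almost every choice of them then works.

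**Lemma 4.** *Let $a\ge0$ and $0\le m\le k_0$ be integers. The space spanned by*
$$\psi_{k+a}(\theta)Z_{k,m}(r,\tau),\qquad k_0\le k<k_0+L,$$
*with $\Omega=(0,\infty)\times(-1,1)$, has a good list that does not depend on $m$.*

**Proof.** Here $p=\rho+3$, which divides $L$. Take $\theta_j=\theta^{(k_0+a+(j-1)p)}$, and use $r\partial_r$ in place of $\partial_r$. In the $p$ rows belonging to node $j$, column $k$ depends on $r_j$ only through the factor $r_j^k$.

Expand the determinant along these groups of rows. An ordered partition $(I_j)$ of the columns into sets of size $p$ contributes a multiple of $\prod_jr_j^{\sum_{k\in I_j}k}$. The partition into consecutive intervals, in increasing order, is determined by its monomial: $I_1$ has the least possible sum, $I_2$ has the least sum among the remaining columns, and so on. It suffices to show that each of its $p\times p$ minors is nonzero for some $\tau$.

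Divide each column of such a minor by its first entry, and add a multiple of the first row to the $\tau$ row. The columns become
$$\big(1,\ k,\ \nabla\psi_{k+a}/\psi_{k+a},\ \ell_{k,m}(\tau)\big),\qquad k\in I_j.$$
The determinant is a linear combination of the $\ell_{k,m}$ with coefficients independent of $\tau$. For $k^*=\max I_j$, the coefficient of $\ell_{k^*,m}$ is nonzero by (4.1). By interlacing, the largest pole of $\ell_{k^*,m}$ is a pole of no other term. So the combination is not identically zero. □

**Lemma 5.** *Let $U_0,U_1$ be spaces as above on $\Omega\times\Theta$, with good lists and with the same dimension $E$, divisible by $p+1$. Let $z_0,z_1$ be analytic functions of a new variable $t$ on an open interval, with $z_0$ and $(z_1/z_0)'$ nowhere zero. Then the first $E/(p+1)$ entries of the two lists together form a good list for $z_0U_0\oplus z_1U_1$.*

**Proof.** Put $s=E/(p+1)$ and $z=z_1/z_0$. The function $z_0F_0+z_1F_1$ vanishes with its gradient at $(\xi_j,t_j,\theta_j)$ exactly when
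$$F_0=F_1=0,\qquad \lambda_j\nabla F_0+\mu_j\nabla F_1=0\qquad\text{at }(\xi_j,\theta_j),$$
with $(\lambda_j,\mu_j)=(1,z(t_j))$. Regard these pairs as free variables. The determinant of the system, for $j\le2s$, is a polynomial that is homogeneous in each pair.

Take $(1,0)$ at the $s$ nodes from the first list and $(0,1)$ at the others. The system splits into two square systems. In the first, $F_0$ vanishes with its gradient at the first $s$ nodes and vanishes at the other $s$. The first $ps$ conditions are independent for suitable $\xi_j$, since the list is good. The remaining ones can be made independent one at a time, because a nonzero $F_0\in U_0$ has $F_0(\cdot,\theta)\not\equiv0$ for every $\theta$. The second system is symmetric to the first. By analyticity, one choice of the $\xi_j$ makes both nonsingular.

For this choice the polynomial is nonzero, and by homogeneity it stays nonzero on setting all $\lambda_j=1$. Since $z$ takes infinitely many values, suitable $t_j$ exist. □

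We can now prove the main estimate. On $\mathbf R^{d+1}\times\Theta$ define
$$V_n=\Big\{\sum_{l=0}^n\psi_l(\theta)H_l(u):\ H_l\in\mathbf H_l^d\Big\}.$$

**Lemma 6.** *If $n\ge1$ and $\psi_0,\dots,\psi_n$ is admissible, then*
$$\nu(V_n)\le\frac{N_n}{d+\rho+2}+C(d,\rho)\,n^{d-1}.$$
*If $d=2$ and $\rho=0$, then $\nu(V_n)\le(n+1)(n+9)/4$.*

**Proof.** For the first claim we may assume $n\ge\rho+1$ and prolong the sequence. A *block* is a set of indices
$$B=\{(k,\alpha):\ k_0\le k<k_0+L,\ \alpha\in\alpha^0+\{0,1\}^{d-2}\},$$
where $k_0\in L\mathbf N_0$ and $\alpha^0\in2\mathbf N_0^{d-2}$. Put
$$W_B=\bigoplus_{(k,\alpha)\in B}\psi_{k+|\alpha|}(\theta)\,y^\alpha\,\mathbf H_k^2,\qquad q=k_0+L,\qquad E=2^{d-1}L,\qquad s=\frac{E}{d+\rho+2}.$$

*Step 1: choice of polygons.* Every mode in $W_B$ has absolute value less than $q$. Rotation of $v$ through $2\pi/q$ about the polar axis splits the complexification of $W_B$ into eigenspaces $W^m$, $0\le m<q$. Here $W^m$ consists of the modes $m$ and $m-q$, and $\dim W^m\le E$.

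Suppose $L\le m\le k_0$. Then also $q-m\le k_0$, so both modes occur for every $k$ in the block. Start from the spaces of Lemma 4, for $m$ and $q-m$ and with $a=|\alpha|$. Combine them in pairs by Lemma 5, once for each variable $y_i>0$, with $z_0=y_i^{\alpha_i^0}$ and $z_1=y_iz_0$. Then apply Lemma 5 with $z_0=e^{im\sigma}$ and $z_1=e^{i(m-q)\sigma}$. The divisibility conditions hold by the choice of $L$.

This gives a good list of length $s$ for $W^m$, independent of $m$. Hence there are $s$ points such that, for all $L\le m\le k_0$ at once, no nonzero element of $W^m$ vanishes with its gradient at all of them. (If $k_0=0$, take any $s$ points.) Replace each point by its $q$ rotations and give all these nodes weight $1$.

The functions that vanish with their gradients at these $qs$ nodes form a subspace invariant under the rotation. It is therefore contained in the sum of the remaining eigenspaces, of which there are at most $2L$. So its dimension is at most $2LE$. Adding at most $2LE$ nodes of weight zero secures the regularity condition.

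*Step 2: cancellation.* The sum over each polygon annihilates every nonzero mode. Nonzero modes also vanish on the axis $v=(0,0,t)$. For fixed $\theta$, the basis functions of mode zero restrict on that axis to nonzero multiples of the distinct monomials $t^ky^\alpha$. Thus at most $E$ nodes on the axis, with suitable real weights, cancel what the polygons contribute to mode zero. We obtain a regular null rule. Since $qE=\dim W_B+2^{d-2}L^2$,

$$\nu(W_B)\le qs+(2L+1)E\le\frac{\dim W_B}{d+\rho+2}+C(d,\rho). \tag{4.2}$$

*Step 3: assembly.* There are $O(n^{d-1})$ blocks that meet $\{k+|\alpha|\le n\}$. Their spaces have total dimension at most $N_{n+L+d}=N_n+O(n^{d-1})$. Any family of two or more blocks is split by the degree in $v$ or by the degree in one $y_i$. Repeated use of Lemma 3, together with (4.2), gives the claimed bound for $\bigoplus W_B$. It therefore holds for the subspace $W$ given by $k+|\alpha|\le n$.

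By Lemma 1, a basis of $V_n$ tends locally in $C^1$ to a basis of $W$ after dilating $v$ and rescaling. Lemma 2 gives $\nu(V_n)\le\nu(W)$.

*Step 4: the case $d=2$, $\rho=0$.* We show that $\nu(\mathbf H_k^2\oplus\mathbf H_{k-1}^2)\le k+4$ for $k\ge1$. Take one polygon with $q=k+1$ vertices, starting at $r=1$, $\sigma=0$ and a generic $\tau$. Two nodes on the axis make the rule null, as in Step 2.

Let $F$ lie in the $m$th eigenspace and vanish with its gradient at the first vertex. If $m=0$, the conditions $F=\partial_rF=0$ force $F=0$. Otherwise, normalize the basis functions with degree and mode $(k,m)$, $(k,m-q)$, $(k-1,m)$, $(k-1,m-q)$ to equal $1$ at that vertex. The conditions $F=\partial_rF=\partial_\sigma F=0$ force the coefficients of $F$ to be $(c,-c,-c,c)$.

If $m=1$ or $m=k$, one of these functions is absent, so $c=0$. In the other cases $\partial_\tau F=0$ reads
$$c\,\big[(\ell_{k,m}-\ell_{k-1,m})-(\ell_{k,q-m}-\ell_{k-1,q-m})\big](\tau)=0.$$
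The two differences have $2(k-m)-1$ and $2(k-q+m)-1$ poles. So $c=0$ unless $2m=q$, and one more node of weight zero makes the rule regular.

By Lemma 3 we may sum $k+4$ over the positive $k=n,n-2,\dots$, adding $1$ for the constants when $n$ is even. The total is at most $(n+1)(n+9)/4$. □

The next lemma turns null rules into networks.

**Lemma 7.** *Let $s\ge n$, and let $g_\theta$, $\theta\in\Theta$, be functions on $\mathbf R$ whose derivatives $g_\theta^{(i)}(t)$, $0\le i\le s$, are continuous in $(\theta,t)$. Suppose that $\psi_l(\theta)=g_\theta^{(l)}(0)$ is $C^1$ and nowhere zero for $l\le n$. Then every $P\in\Pi_n^d$ is a limit in $C^s(\mathbf S^d)$ of sums $\sum_ja_jg_{\theta_j}(\langle w_j,x\rangle)$ with $\nu(V_n)$ terms.*

**Proof.** Take $\mathcal K$ and $\eta$ from Lemma 2 for $\Phi_{V_n}$. For $\zeta=(\gamma_j,u_j,\theta_j)_j\in\mathcal K$ and $0<\delta<1$, set
$$P_{\delta,\zeta}(x)=\sum_j\gamma_j\sum_{i=0}^n\frac{\delta^i}{i!}\psi_i(\theta_j)\langle u_j,x\rangle^i\in\Pi_n^d.$$
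Define $\Psi_\delta(\zeta)\in V_n^*$ by
$$\Psi_\delta(\zeta)(\psi_lH)=\frac{l!}{\kappa_l\delta^l}\int_{\mathbf S^d}(P_{\delta,\zeta}-\delta^nP)H\,d\omega,\qquad H\in\mathbf H_l^d,\quad l\le n.$$
By (2.1), $\Psi_\delta=\Phi_{V_n}+O(\delta)+O(\|P\|_\infty)$ uniformly on $\mathcal K$. The claim is invariant under scaling $P$, so we may assume that $P$ is small. Then for every small $\delta$ the map $\Psi_\delta$ has a zero $\zeta\in\mathcal K$, and there $P_{\delta,\zeta}=\delta^nP$.

Let $\mathcal R_\theta$ be the difference between $g_\theta$ and its Taylor polynomial of degree $n$ at $0$. For this $\zeta$,
$$\delta^{-n}\sum_j\gamma_jg_{\theta_j}(\delta\langle u_j,x\rangle)-P(x)=\delta^{-n}\sum_j\gamma_j\mathcal R_{\theta_j}(\delta\langle u_j,x\rangle).$$
Uniformly on compact subsets of $\Theta$, as $t\to0$, the derivative $\mathcal R_\theta^{(i)}(t)$ is $o(|t|^{n-i})$ for $i\le n$ and $O(1)$ for $n<i\le s$. Each derivative in $x$ brings a factor $\delta$. So the right side tends to zero in $C^s$. □

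**Proof of Theorem 1.** Let $J_l=\{b:\phi^{(i)}(b)\ne0\text{ for }l\le i\le n\}$. These sets are open, and $J_n\ne\emptyset$. By Rolle's theorem each $\phi^{(i)}$ has finitely many zeros in each component of $J_n$. Hence $J_0$ is dense in $J_n$.

For (a), fix $b\in J_0$ and apply Lemmas 6 and 7 with $\rho=0$, $g(t)=\phi(b+t)$ and $s=\max(n,2K)$.

For (b) we may assume $n\ge3$. Take $\rho=1$, $\Theta=J_0$ and $g_b(t)=\phi(b+t)$. We claim that $\phi,\phi',\dots,\phi^{(n-1)}$ is admissible. For $l\le n-3$ and $f=\phi^{(l)}$, the determinant of (4.1) is
$$\frac{f'}f-2\frac{f''}{f'}+\frac{f'''}{f''}=\Big(\log\Big|\frac{ff''}{f'^2}\Big|\Big)'.$$
Suppose it vanishes on $J_0$, and hence on $J_l$. On a component $I$ of $J_l$, the function $(f/f')'=1-ff''/f'^2$ is then constant. So $f$ agrees on $I$ with $Ae^{\lambda t}$ or with $A|t-t_0|^\beta$, where $t_0\notin I$.

Let $\tilde I\supset I$ be $\mathbf R$ in the first case, and the open half-line with endpoint $t_0$ in the second. The derivatives of this explicit function up to order $n-l$ are nonzero on $I$, and hence on $\tilde I$. An endpoint of $I$ inside $\tilde I$ would therefore belong to $J_l$, which is impossible. Thus $I=\tilde I$. Since $f''\ne0$ on $I$, the function $f'$ is unbounded. This contradicts the first hypothesis in (b).

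Under the second hypothesis the exponential case is excluded. So $J_l$ consists of at most two half-lines, and smoothness at $t_0$ forces $\beta\in\mathbf N$ on each. Some $\phi^{(m)}$ with $m>n$ then vanishes on $J_l$. It vanishes on $\overline{J_n}$ by density, and off $\overline{J_n}$ because $\phi^{(n)}=0$ there. Hence $\phi$ is a polynomial, which is also excluded. This proves the claim.

Lemmas 6 and 7 now put $\Pi_{n-1}^d$ in the $C^s$ closure of the networks with at most $N_{n-1}/(d+3)+Cn^{d-1}$ neurons. It remains to add the top degree. Let $P\in\Pi_n^d$. By (2.1) there are $D_n^d$ vectors $u_j$ and numbers $c_j$ with $P-\sum_jc_j\langle u_j,x\rangle^n\in\Pi_{n-1}^d$. For $b\in J_0$, the remainder estimate in Lemma 7 gives
$$\frac{n!}{\delta^n\phi^{(n)}(b)}\sum_jc_j\phi(b+\delta\langle u_j,x\rangle)=P-P_\delta+o(1)\quad\text{in }C^s,$$
with $P_\delta\in\Pi_{n-1}^d$. Fix a small $\delta$, and then approximate $P_\delta$. This costs $D_n^d=O(n^{d-1})$ additional neurons. □

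**Proof of Theorem 2.** Suppose that $\Pi_n^d$ lies in the $L^1$ closure of $\Sigma_M(\phi)$. For each member of a countable dense subset of $\Pi_n^d$, choose networks converging to it almost everywhere. All these sequences converge on a common set of full measure. No nonzero SP vanishes on that set, so it contains points $x_1,\dots,x_{N_n}$ at which interpolation from $\Pi_n^d$ is unique. The vectors $(G(x_i))_i$, $G\in\Sigma_M(\phi)$, are then dense in $\mathbf R^{N_n}$.

In case (a) they form the image of $\mathbf R^{(d+3)M}$ under a definable map. Definable maps and closure do not increase dimension [18, Ch. 4], a contradiction. In case (b) every network has the form $\sum_{j\le M}a_je^{\langle w_j,x\rangle}+P_0$, with $P_0$ in a fixed space of dimension $N_{\deg q}$. The same argument applies with $(d+2)M+N_{\deg q}$ parameters.

For the last assertion take $f=P+\delta f_0$, with $f_0$ smooth and not a polynomial. As $\delta\to0$ we have $0<E_{n,p}(f)\to0$, while $E^*_{M,\phi,p}(f)$ stays bounded away from zero. □

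**Proof of Theorem 3.** (a) The ring $\mathbf R[\phi,\phi',\dots]$ is a domain, since $\phi$ is analytic. Choose a polynomial relation of least order, and of least degree in its highest derivative. Differentiating it expresses all higher derivatives rationally through those of at most that order. So the ring has transcendence degree at most $\rho$. For every $m$, the vectors $(\phi(t),\dots,\phi^{(m)}(t))$, $t\in\mathbf R$, therefore lie in a real algebraic set of dimension at most $\rho$.

Fix $x_0\in\mathbf S^d$ and a chart there. The $m$-jet of a neuron at $x_0$ is a polynomial function of $a$, $w$ and the above vector at $t=\langle w,x_0\rangle+b$. Hence the $m$-jets of $\Sigma_M(\phi)$ at $x_0$ lie in a closed semialgebraic set of dimension at most $(d+2+\rho)M$. Likewise the pairs of $m$-jets at $\pm x_0$ lie in one of dimension at most $(d+2+2\rho)M$.

By elliptic $L^p$ estimates and Sobolev embedding [8], uniform convergence of $\Delta^kG$ for all $k\le K$ implies convergence in $C^{2K-1}$. So if $M\ge M_n^K(\phi)$ and $m\le2K-1$, these sets contain the corresponding jets of all $P\in\Pi_n^d$.

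A nonzero trigonometric polynomial of degree at most $j$ has at most $2j$ zeros per period, counted with multiplicity. Restricting to great circles through $x_0$ shows that the $2n$-jet at $x_0$ is injective on $\Pi_n^d$. It also shows that the pair of $(n-2)$-jets at $\pm x_0$ is injective on $\Pi_{n-2}^d$. Take $m=2n$ if $K>n$, and $m=n-2$ if $K=[n/2]$. Comparing dimensions gives both bounds.

(b) Let $\chi=(\chi_1,\dots,\chi_\rho)$ be a basis of the additive group generated by $\Lambda$. Then $\phi(t)=T(t\chi)$, where $T$ is a real trigonometric polynomial on $\mathbf R^\rho$ whose frequencies $\mu\in\mathbf Z^\rho$ span $\mathbf R^\rho$. All derivatives of $\phi$ lie in the field $\mathbf C(e^{i\chi_1t},\dots,e^{i\chi_\rho t})$. So $\phi,\dots,\phi^{(\rho)}$ are algebraically dependent, and the hypothesis of (a) holds.

Put $g_\theta(t)=T(\theta+t\chi)$. By Kronecker's theorem, each $g_\theta$ is a limit of translates of $\phi$, uniformly with each derivative. Here $\psi_l=\partial_\chi^lT\not\equiv0$. Let $\Theta$ be the dense open set on which $\psi_0,\dots,\psi_n$ are all nonzero. By Lemmas 6 and 7 it suffices to prove admissibility.

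Fix $l$, and set $f(t)=\psi_l(t\chi)$ and $f_j(t)=(\partial_j\psi_l)(t\chi)$. Suppose that
$$Af+Btf'+\sum_{j=1}^\rho c_jf_j=0$$
with real coefficients. Since $tf'$ is unbounded and the other functions are bounded, $B=0$. Comparing Fourier coefficients gives $A+i\langle c,\mu\rangle=0$ for every nonzero frequency $\mu$ of $T$. So $A=0$ and $c=0$.

The analytic functions $f,tf',f_1,\dots,f_\rho$ are thus linearly independent, and their Wronskian is not identically zero. At $\theta=t\chi$, their derivatives of order $h$ are
$$\psi_{l+h},\qquad h\psi_{l+h}+t\langle\chi,\nabla\psi_{l+h}\rangle,\qquad\nabla\psi_{l+h}.$$
By row operations the Wronskian equals $\det(\psi_i,\,i\psi_i,\,\nabla\psi_i)_{l\le i\le l+\rho+1}$ at $t\chi$. By continuity this determinant is nonzero somewhere in $\Theta$, which gives (4.1). □

**Proof of Theorem 4.** By Theorem 1(b), $M_n^0(\phi)\le M$ for some $n\ge n_M-C$. The upper bound follows from (3.1).

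For the lower bound put $n=\lceil n_M+\sqrt{n_M}\log n_M\rceil$, $N=N_n$ and $\mu=(d+3)M=2n_M^d/d!$. Then

$$\frac{N-\mu}{\mu}\ge\frac{\log n_M}{\sqrt{n_M}}. \tag{4.3}$$

We first find interpolation points with a small common denominator. The angle $\sigma_j=2\arctan2^{-j}$ has rational sine and cosine with denominator $4^j+1$. Also $\sigma_0=\pi/2$ and $\sigma_j\le2\sigma_{j+1}$. By greedy subtraction, every angle is within $\sigma_J$ of a multiple of $\pi/2$ plus a sum of distinct terms from $\sigma_1,\dots,\sigma_J$.

Use such angles as spherical coordinates, with $J=O(\log n)$. This gives a finite $1/(2n)$-net $Y\subset\mathbf S^d$ whose coordinates have the common denominator
$$q=\prod_{j=1}^J(4^j+1)^d=e^{O(\log^2n)}.$$
Bernstein's inequality on great circles gives $\|P\|_\infty\le2\max_Y|P|$ for $P\in\Pi_n^d$. Choose $x_1,\dots,x_N\in Y$ maximizing the modulus of the interpolation determinant. The Lagrange polynomials are bounded by $1$ on $Y$, and so by $2$ on $\mathbf S^d$. Thus the interpolant $P_z$ of any $z\in[0,1]^N$ has norm at most $2N$.

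Since $\phi$ is a rational function of $e^t$, we can write $G(x_i)=A_i/B_i$ for $G\in\Sigma_M(\phi)$. Here $A_i$ and $B_i$ are polynomials of degree at most $D=O(Mq)$ in the $\mu$ variables $a_j$, $e^{b_j}$, $e^{w_{j,k}/q}$, and $B_i>0$ for all real weights. Warren's theorem [20] states that $m\ge\mu$ real polynomials of degree at most $D$ in $\mu$ variables take at most $(4eDm/\mu)^\mu$ sign vectors in $\{\pm1\}^m$.

Let $T$ be a positive integer, and consider the $T^N$ vectors $z$ with entries in $\{(h-\frac12)/T:1\le h\le T\}$. Suppose each $P_z$ has uniform distance less than $1/(2T)$ from $\Sigma_M(\phi)$. Then the $NT$ polynomials $A_i-(h/T)B_i$ take at least $T^N$ sign vectors. Hence
$$T^{(N-\mu)/\mu}\le4eDN=e^{O(\log^2n)}.$$
By (4.3) this fails for some $T$ with $\log T=O(\sqrt{n_M}\log n_M)$. For that $T$, some $P_z$ has distance at least $1/(2T)$ from $\Sigma_M(\phi)$. The function $R^{-n}P_z/(2N)$ belongs to $\mathcal A_R$, and its error is at least $R^{-n}/(4NT)$. This is the lower bound. □
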